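\documentclass[11pt, a4paper]{article}

\usepackage{typearea}
\typearea{12}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{algorithm, algorithmic}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}

\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\numberwithin{thm}{section}
\numberwithin{rem}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\HK}{\mathcal{H}_{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ew}{e^{\mathrm{wor}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\osc}{osc}

\title{Optimal-order quadrature on convex bodies and spheres by point-wise gradient descent in cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We minimize the worst case error of kernel quadrature with fixed weights while each node is confined to a prescribed small cell. For continuously differentiable feature maps, we bound the error at \emph{every} stationary point of this nonconvex problem. We then construct suitable cells on spheres, and on arbitrary convex bodies with a density bounded above and below. With a polynomial kernel, every stationary point is an exact equal-weight formula with the optimal order of the number of nodes, which may coincide. In a fixed dimension, a point-wise gradient descent method reaches accuracy $\varepsilon$ from every start in the cells within $\mathrm{poly}(N) \log(2/\varepsilon)$ sweeps. Thus spherical $t$-designs with $O(t^{d})$ nodes can be computed by descent. We also determine, up to a constant factor, the least size of an equal-weight formula of a given degree on every convex body. For the Gaussian kernel on a convex body, every stationary point has the best possible error up to a constant in the exponent. For Sobolev kernels of order $s > d/2+1$, it has the optimal order $N^{-s/d}$.
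\end{abstract}

%--------------------
\section{Introduction}

Our subject is the computation of quadrature nodes by local optimization. Let $\mu$ be a probability measure on a compact set $\Omega$ of dimension $d$. We consider formulas
\begin{align}
I(f) := \int_{\Omega} f \dd\mu \ \approx \ Q(f) := \sum_{i=1}^{N} w_{i} f(x_{i})
\label{eq:formula}
\end{align}
with nodes $x_{i} \in \Omega$, which are not required to be distinct, and weights $w_{i} \in \R$.

One line of work obtains nodes by descent on an energy, usually the worst case error in a reproducing kernel Hilbert space. Tanaka \cite{Tanaka} introduced a point-wise gradient descent method (PWGD), which moves one node at a time, for the Gaussian kernel on a cube. He suspected that the worst case error traps the method in bad local minima, and used a Coulomb energy with a barrier instead. He left open the following problems:
\begin{enumerate}
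\item to find an energy and a regularization term for the PWGD that are supported by a theory;
\item to prove a guarantee for the output, for the Gaussian kernel and for other kernels.
\end{enumerate}
Several partial answers to the second problem are known for related methods. Chen et al.\ \cite{CKKBO} show that stationary points integrate a fixed function with an error of smaller order than their worst case error, if the latter tends to zero, and they analyze a descent with noise. Logarajah, Knoblauch and Sharrock \cite{LKS} bound the error of all local minima for the one-dimensional Gaussian kernel with variable weights. Chizat et al.\ \cite{CCCF} prove rates for the mean-field flow on a torus, and Rosenzweig, Slep\v{c}ev and Wang \cite{RSW} exhibit saddle points of a related particle system.

Another line of work proves that very accurate formulas exist. Bernstein \cite{Bernstein} showed that the least size of an equal-weight formula of degree $n$ on an interval has order $n^{2}$. Bondarenko, Radchenko and Viazovska \cite{BRV1, BRV2} proved that spherical $t$-designs, the equal-weight formulas of degree $t$ on $S^{d}$, exist for all $N \geq C_{d} t^{d}$. There are extensions to manifolds \cite{GG} and to doubling weights on spheres, balls and simplices \cite{DF}; see also \cite{Kane}. These multivariate results rest on topological arguments, which give no efficient algorithm. Sloan and Womersley \cite{SW} showed that a stationary point of a polynomial energy is a $t$-design if its covering radius is below $1/(t+1)$, but this condition has to be checked on the output.

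In this paper we connect the two lines. We keep the worst case error as the energy and change the regularization term: each node is confined to its own cell, as in stratified sampling. Then every stationary point is accurate (Theorem~\ref{thm:stationary}), and the PWGD attains the same bound in the limit from every start (Theorem~\ref{thm:PWGD}). With suitable cells we obtain the following results. In the last three, $\Omega$ is a convex body and $\mu$ has a density bounded above and below.
\begin{itemize}
\item On $S^{d}$ with $N \geq C_{d} t^{d}$, every stationary point for the polynomial kernel is a spherical $t$-design. For fixed $d$, the PWGD approximates one in polynomially many steps (Theorem~\ref{thm:sphere}).
\item The least size of an equal-weight formula of degree $n$ is comparable to an explicit geometric quantity $M_{n}(\Omega)$. Every stationary point for the polynomial kernel is such a formula once $N \geq C M_{n}(\Omega)$ (Theorem~\ref{thm:convex}). To our knowledge, even the existence statement is new for general convex bodies.
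\item For the Gaussian kernel, every stationary point has the best possible error up to a constant in the exponent, both among equal-weight formulas and, with other cells and weights, among all formulas (Theorem~\ref{thm:Gauss}). On the cube these errors are $\exp(-\Theta(N^{1/(2d)} \log N))$ and $\exp(-\Theta(N^{1/d} \log N))$.
\item For Sobolev kernels of order $s > d/2+1$, every stationary point has error $O(N^{-s/d})$ with equal weights (Theorem~\ref{thm:Sobolev}).
\end{itemize}

We borrow from \cite{BRV1, BRV2} the idea that, by an $L^{1}$ inequality for the gradient of a polynomial, the first-order effect of moving the nodes dominates all other terms. In \cite{BRV2} the nodes also lie in convex cells. There this idea verifies the hypothesis of a degree theorem. Our observation is that it excludes bad stationary points. For convex bodies we also need a new $L^{1}$ inequality, which builds on the geometry developed in \cite{Dubiner, Kroo, DP}.

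Section~\ref{sec:basic} fixes the notation. Section~\ref{sec:bound} gives the bound at stationary points, and Section~\ref{sec:PWGD} analyzes the algorithm. Sections~\ref{sec:convex} and~\ref{sec:sphere} treat convex bodies and spheres. Section~\ref{sec:concl} lists what remains open. The lemmas on cubes and convex bodies are proved in Appendix~\ref{sec:proofs}.

%--------------------
\section{Basic notions}
\label{sec:basic}

Let $K$ be a continuous positive semidefinite kernel on $\Omega$, and let $\HK$ be its reproducing kernel Hilbert space. The worst case error of~\eqref{eq:formula} is
\[
\ew := \sup \{ |Q(f) - I(f)| : \| f \|_{\HK} \leq 1 \}.
\]
The function
\[
u := \sum_{i=1}^{N} w_{i} K(\cdot, x_{i}) - \int_{\Omega} K(\cdot, x) \dd\mu(x)
\]
satisfies $\langle f, u \rangle_{\HK} = Q(f) - I(f)$ for all $f \in \HK$. Therefore
\begin{align}
(\ew)^{2} = \| u \|_{\HK}^{2} = Q(u) - I(u).
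\label{eq:wce}
\end{align}

Let $\PP_{n}$ be the space of polynomials of total degree at most $n$, restricted to $\Omega$. A formula has \emph{degree $n$} if $Q = I$ on $\PP_{n}$. All our measures have full support, so $\PP_{n}$ with the inner product of $L^{2}(\mu)$ has a reproducing kernel $K_{n}$. We call it the polynomial kernel. For $K = K_{n}$, we have $\ew = 0$ exactly when the formula has degree $n$.

We write $|\cdot|$ for the Euclidean norm and for the volume of a set, and $\| \cdot \|_{p}$ for the norm of $L^{p}(\mu)$. The positive constants $c$ and $C$ may change from line to line.

%--------------------
\section{Bound for the worst case error at stationary points}
\label{sec:bound}

\subsection{Cells and the regularization term}

A \emph{cell system} consists of convex bodies $D_{i} \subset \R^{d}$, continuous maps $\Phi_{i} : D_{i} \to \Omega$, probability measures $\nu_{i}$ on $D_{i}$, and weights $w_{i} > 0$ $(i = 1, \ldots, N)$ such that
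\begin{align}
I(f) = \sum_{i=1}^{N} w_{i} \int_{D_{i}} f_{i} \dd\nu_{i}, \qquad f_{i} := f \circ \Phi_{i},
\label{eq:decomp}
\end{align}
for all continuous $f$. The cells may overlap. The maps $\Phi_{i}$ are needed only as charts of the sphere; elsewhere they are inclusions. Let $z_{i}$ be the barycenter of $\nu_{i}$. For $0 < \theta \leq 1/2$, the system is \emph{$\theta$-centered} if
\begin{align}
z_{i} + \theta (D_{i} - D_{i}) \subset D_{i} \qquad (i = 1, \ldots, N).
\label{eq:centered}
\end{align}

In this section and the next, we fix a $\theta$-centered system. We assume that the feature maps $y \mapsto K(\cdot, \Phi_{i}(y))$ from $D_{i}$ to $\HK$ are $C^{1}$, which holds for all kernels used below. For $Y = (y_{1}, \ldots, y_{N}) \in D_{1} \times \cdots \times D_{N}$, we take the nodes $x_{i} = \Phi_{i}(y_{i})$ and the energy
\[
E(Y) := \tfrac{1}{2} (\ew)^{2}, \qquad \text{for which} \quad \nabla_{y_{i}} E(Y) = w_{i} \nabla u_{i}(y_{i}).
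\]
Thus the regularization term is $0$ if $y_{i} \in D_{i}$ for all $i$, and $\infty$ otherwise. The barrier in \cite{Tanaka} is modeled on the case in which every $D_{i}$ is the whole region.

We measure stationarity by the Frank--Wolfe gap
\[
G(Y) := \sum_{i=1}^{N} \max_{y \in D_{i}} \nabla_{y_{i}} E(Y) \cdot (y_{i} - y) \ \geq 0,
\]
and call $Y$ \emph{stationary} if $G(Y) = 0$. A configuration that cannot be improved by a small move of a single node within its cell is stationary. Stationary points exist because $E$ attains its minimum.

\subsection{The bound}

For $g \in \R^{d}$, put $|g|_{i} := \max \{ g \cdot \xi : \xi \in D_{i} - D_{i} \}$. We define two seminorms:
\[
A(f) := \sum_{i=1}^{N} w_{i} \max_{y \in D_{i}} |\nabla f_{i}(y)|_{i},
\qquad
B(f) := \sum_{i=1}^{N} w_{i} \max_{y, y' \in D_{i}} |\nabla f_{i}(y) - \nabla f_{i}(y')|_{i}.
\]
They measure the linear and the nonlinear variation of $f$ on the cells, and $B \leq 2A$. We say that the system \emph{resolves} a space $V$ if $B(p) \leq (\theta/4) A(p)$ for all $p \in V$.

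\begin{thm}
\label{thm:stationary}
Every configuration $Y$ satisfies
\begin{align}
G(Y) \geq (\ew)^{2} + \theta A(u) - 2 B(u).
\label{eq:key}
\end{align}
Hence every stationary point satisfies
\[
\ew \leq \eta := \sup_{\| f \|_{\HK} \leq 1} \big( 2B(f) - \theta A(f) \big).
\]
If the system resolves $V$, then
\begin{align}
\eta \leq 5 \sup_{\| f \|_{\HK} \leq 1} \ \inf_{p \in V} A(f - p).
\label{eq:eta}
\end{align}
In particular, if it resolves $\HK$, then every stationary point has $\ew = 0$.
\end{thm}

\begin{proof}
Fix $i$ and put $g = \nabla u_{i}(y_{i})$. Let $A_{i}$ and $B_{i}$ be the maxima in the $i$-th terms of $A(u)$ and $B(u)$. The mean value theorem gives $u_{i}(y) \geq u_{i}(y_{i}) + g \cdot (y - y_{i}) - B_{i}$ on $D_{i}$. Integration against $\nu_{i}$ yields
\[
g \cdot (y_{i} - z_{i}) \geq u_{i}(y_{i}) - \int u_{i} \dd\nu_{i} - B_{i}.
\]
By~\eqref{eq:centered} and $|g|_{i} \geq A_{i} - B_{i}$, we get
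\[
\max_{y \in D_{i}} g \cdot (y_{i} - y)
\geq g \cdot (y_{i} - z_{i}) + \theta |g|_{i}
\geq u_{i}(y_{i}) - \int u_{i} \dd\nu_{i} + \theta A_{i} - 2 B_{i}.
\]
We multiply by $w_{i}$ and sum. Then \eqref{eq:key} follows from \eqref{eq:decomp} and \eqref{eq:wce}. By homogeneity,
\begin{align}
G(Y) \geq \ew (\ew - \eta),
\label{eq:gap}
\end{align}
and $\eta \geq 0$, which proves the second claim. For $p \in V$, we have
\[
2B(f) - \theta A(f) \leq 2B(p) - \theta A(p) + (4 + \theta) A(f-p) \leq 5 A(f-p),
\]
which proves~\eqref{eq:eta}.
\end{proof}

On the cube, the simplest cells already work.

\begin{lem}
\label{lem:cube}
Let $\mu$ be the Lebesgue measure on $[0,1]^{d}$. Divide the cube into $N = m^{d}$ congruent subcubes $D_{i}$, with uniform $\nu_{i}$ and $w_{i} = 1/N$. This system is $\frac{1}{2}$-centered, and it resolves $\PP_{n}$ if $m \geq C_{d} n^{2}$.
\end{lem}

%--------------------
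\section{Minimization by a point-wise gradient descent method}
\label{sec:PWGD}

Algorithm~\ref{alg:PWGD} is the PWGD of \cite{Tanaka} with a fixed step size and a projection onto the cells. We call one pass through the inner loop a \emph{sweep}.

\begin{algorithm}[ht]
\caption{PWGD in cells}
\label{alg:PWGD}
\begin{algorithmic}[1]
\REQUIRE a cell system, a Lipschitz constant $L$ of $\nabla E$, arbitrary points $y_{i} \in D_{i}$
\FOR {$k = 1, 2, \ldots$}
  \FOR {$i = 1, \ldots, N$}
    \STATE $y_{i} \leftarrow$ the point of $D_{i}$ nearest to $y_{i} - L^{-1} \nabla_{y_{i}} E(Y)$
  \ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $Y^{k}$ be the configuration after $k$ sweeps, let $e_{k}$ be its worst case error, and put $S := \sum_{i} \diam D_{i}$. We combine~\eqref{eq:key} with the usual estimate for block coordinate descent (cf.~\cite{BT}).

\begin{thm}
\label{thm:PWGD}
\begin{enumerate}
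\item[(i)] If $\nabla E$ is $L$-Lipschitz, then $e_{k}$ is nonincreasing, $\lim_{k} e_{k} \leq \eta$, and
\[
e_{k}^{2} \leq \max \{ 4 \eta^{2}, \, 2T/k \}, \qquad T := \max \{ e_{0}^{2}, \, 16 L S^{2} \}.
\]
\item[(ii)] Suppose that $\HK$ is finite-dimensional, contains the constants, and is resolved, and that the functions $f_{i}$ are $C^{2}$. Let $R \geq \max \{ S, 1/\theta \}$ be such that, for all $f \in \HK$, the derivatives of $f_{i}$ of order $0$, $1$ and $2$ have norm at most $R \| f \|_{\HK}$, and
\[
\min_{\lambda \in \R} \| f - \lambda \|_{\HK} \leq R \, A(f).
\]
Then we can take $L = 3R^{2}$, and
\[
e_{k} \leq 2R \left( 1 + \frac{1}{48 R^{8}} \right)^{-k/2}.
\]
Moreover, $Y^{k}$ converges to a configuration with $\ew = 0$.
\end{enumerate}
\end{thm}

\begin{proof}
Consider the sweep from $Y^{k}$ to $Y^{k+1}$. Put $\Delta = Y^{k+1} - Y^{k}$, and let $g_{i}$ be the gradient used for the $i$-th node. The projection satisfies
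\begin{align}
(g_{i} + L \Delta_{i}) \cdot (y_{i}^{k+1} - y) \leq 0 \qquad (y \in D_{i}).
\label{eq:proj}
\end{align}
The choice $y = y_{i}^{k}$ gives $g_{i} \cdot \Delta_{i} \leq -L |\Delta_{i}|^{2}$, so this update lowers $E$ by at least $L |\Delta_{i}|^{2}/2$. Since $|\nabla_{y_{i}} E(Y^{k+1}) - g_{i}| \leq L |\Delta|$, inequality~\eqref{eq:proj} also gives $G(Y^{k+1}) \leq 2 L S |\Delta|$. Therefore
\begin{align}
e_{k}^{2} - e_{k+1}^{2} \geq L |\Delta|^{2} \geq \frac{G(Y^{k+1})^{2}}{4 L S^{2}}.
\label{eq:descent}
\end{align}

(i) By~\eqref{eq:descent} we have $G(Y^{k}) \to 0$, so $\lim e_{k} \leq \eta$ by~\eqref{eq:gap}. As long as $e_{k+1} > 2\eta$, we have $G(Y^{k+1}) \geq e_{k+1}^{2}/2$, and hence $e_{k}^{2} \geq e_{k+1}^{2} + e_{k+1}^{4}/T$. This implies $e_{k+1}^{-2} \geq e_{k}^{-2} + 1/(2T)$, and the bound follows.

(ii) Write $\phi_{i}(y) = K(\cdot, \Phi_{i}(y))$. Its derivatives of order at most two have norm at most $R$, and $\| u \|_{\HK} \leq 2R$. The Hessian form of $E$ at $\xi = (\xi_{i})$ is
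\[
\Big\| \sum_{i} w_{i} \phi_{i}'(y_{i}) \xi_{i} \Big\|_{\HK}^{2}
+ \sum_{i} w_{i} \langle u, \phi_{i}''(y_{i})[\xi_{i}, \xi_{i}] \rangle_{\HK}.
\]
Since $\sum_{i} w_{i} = 1$, its modulus is at most $3R^{2} |\xi|^{2}$. Next, $u$ is orthogonal to the constants because $Q(1) = I(1)$. Hence \eqref{eq:key} gives $G \geq (\theta/2) A(u) \geq \ew/(2R^{2})$, and \eqref{eq:descent} gives the stated rate. The steps are summable because $|\Delta| \leq e_{k}/\sqrt{L}$.
\end{proof}

%--------------------
\section{Quadrature on convex bodies}
\label{sec:convex}

In this section, $\Omega \subset \R^{d}$ is a convex body, scaled so that $|\Omega| = 1$. The measure $\mu$ has a measurable density with values in $[1/\Lambda, \Lambda]$. Unless we say otherwise, constants depend only on $d$ and $\Lambda$. The lemmas are proved in Appendix~\ref{sec:proofs}.

\subsection{Local norms and cells}

Let $\mathcal{L}$ be the compact set of affine functions $\ell$ with $\ell(\Omega) = [0,1]$, and let $\ell'$ be the linear part of $\ell$. For $n \geq 1$ and $x \in \Omega$, we define a norm on $\R^{d}$ by
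\begin{align}
\| \xi \|_{x} := \max_{\ell \in \mathcal{L}} \frac{n \, |\ell'(\xi)|}{\sqrt{\ell(x) + n^{-2}}}.
\label{eq:norm}
\end{align}
This is an infinitesimal version, at the scale $1/n$, of the metric used in \cite{Dubiner, DP}. Let $U_{x}$ be its closed unit ball and $\| \cdot \|_{x}^{\ast}$ its dual norm. We put
\[
v(x) := |U_{x}|, \qquad
\rho(x,y) := 1 + \| y - x \|_{x}, \qquad
D(x,r) := \Omega \cap (x + r U_{x}).
\]
The quantity that governs equal-weight formulas is
\[
M_{n} = M_{n}(\Omega) := \max_{x \in \Omega} \frac{1}{v(x)}.
\]
Replacing $n$ by $n' \geq n$ multiplies~\eqref{eq:norm} by a factor between $n'/n$ and $(n'/n)^{2}$. For $n = 1$, the ball $U_{x}$ lies between $\Omega - \Omega$ and $\sqrt{2}\,(\Omega - \Omega)$, and $1 \leq |\Omega - \Omega| \leq C$. Hence
\begin{align}
(n'/n)^{d} \leq M_{n'}/M_{n} \leq (n'/n)^{2d}, \qquad c \, n^{d} \leq M_{n} \leq n^{2d}.
\label{eq:Mn}
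\end{align}

\begin{rem}
\label{rem:examples}
Here the constants depend on $\Omega$. For a polytope, $M_{n} \asymp n^{2d}$, because $d$ functions in $\mathcal{L}$ with independent linear parts vanish at a vertex. For a ball, $M_{n} \asymp n^{d+1}$. Indeed, $\| \xi \|_{x} \asymp n |\xi|$ for tangential $\xi$, while the radial factor is at most $C n^{2}$ and has this order on the boundary.
\end{rem}

\begin{lem}
\label{lem:norms}
For $n \geq 2$, the norms~\eqref{eq:norm} have the following properties with $\kappa = 1/(2d+2)$.
\begin{enumerate}
\item[(N1)] $\rho(x,y)^{-1} \| \xi \|_{x} \leq \| \xi \|_{y} \leq \rho(x,y) \| \xi \|_{x}$ for $x, y \in \Omega$.
\item[(N2)] $D(x,r)$ contains a translate of $\kappa r U_{x}$ for $x \in \Omega$ and $0 < r \leq 1$.
\end{enumerate}
\end{lem}

Property (N1) and the triangle inequality imply
\begin{align}
\rho(x,z) \leq \rho(x,y) \rho(y,z), \qquad
\rho(y,x) \leq \rho(x,y)^{2}, \qquad
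\rho(x,y)^{-d} \leq \frac{v(y)}{v(x)} \leq \rho(x,y)^{d}.
\label{eq:rho}
\end{align}
The construction of cells uses only these two properties.

\begin{lem}
\label{lem:cells}
Let $(\| \cdot \|_{x})_{x \in \Omega}$ be any family of norms with (N1) and (N2). There are $\theta$ and $C$, depending only on $d$, $\Lambda$ and $\kappa$, with the following property. For $0 < r \leq 1/120$, a $\theta$-centered system of $N$ cells $D_{i} = D(\zeta_{i}, 60r)$ exists
\begin{enumerate}
\item[(a)] with equal weights, if $N \geq C r^{-d} \max_{x} v(x)^{-1}$;
\item[(b)] with positive weights, if $N \geq C r^{-d} \int_{\Omega} v(x)^{-1} \dd x$.
\end{enumerate}
\end{lem}

By (N2), these cells satisfy
\begin{align}
120 \kappa r \| g \|_{\zeta_{i}}^{\ast} \leq |g|_{i} \leq 120 r \| g \|_{\zeta_{i}}^{\ast}.
\label{eq:width}
\end{align}

\subsection{The polynomial kernel}

In the next three lemmas, we use the norms~\eqref{eq:norm} with $n \geq d+2$, and we put $\beta := d(2d+3)$. The first lemma is a variant of results of Dai and Prymak \cite{DP}. Its proof uses parabolas, following Kro\'o \cite{Kroo}.

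\begin{lem}
\label{lem:poly}
\begin{enumerate}
\item[(a)] For $q \in \PP_{2\beta n}$, $x \in \Omega$ and $\xi \in \R^{d}$, we have $|\xi \cdot \nabla q(x)| \leq C \| \xi \|_{x} \| q \|_{\infty}$.
\item[(b)] For each $x \in \Omega$, there is $P_{x} \in \PP_{\beta n}$ with $P_{x}(x) = 1$ and $0 \leq P_{x}(y) \leq C \rho(x,y)^{-2d-3}$ on $\Omega$.
\item[(c)] $\int_{\Omega} v(x)^{-1} \dd x \leq C n^{d}$.
\end{enumerate}
\end{lem}

The second lemma is an $L^{1}$ Bernstein inequality for gradients. We prove it with a maximal function of Peetre's type \cite{Peetre}.

\begin{lem}
\label{lem:L1}
For $p \in \PP_{n}$, put $\varphi(x) := \| \nabla p(x) \|_{x}^{\ast}$ and $\varphi^{\sharp}(x) := \max_{y \in \Omega} \rho(x,y)^{-2d-2} \varphi(y)$. Then
\begin{align}
& \| \nabla p(y) - \nabla p(y') \|_{x}^{\ast} \leq C \| y - y' \|_{x} \, \varphi^{\sharp}(x)
\qquad (y, y' \in D(x,1)),
\label{eq:Lip} \\
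& \int_{\Omega} \varphi^{\sharp} \dd x \leq C \int_{\Omega} \varphi \dd x.
\label{eq:maximal}
\end{align}
\end{lem}

The third lemma is the obstruction to equal weights.

\begin{lem}
\label{lem:lower}
There is $c_{0} > 0$ with the following property. For each equal-weight formula with $N \leq c_{0} M_{n}$ nodes in $\Omega$, some $p \in \PP_{2\beta n}$ satisfies $\| p \|_{\infty} \leq 1$ and $|Q(p) - I(p)| \geq c_{0}/M_{n}$.
\end{lem}

\begin{thm}
\label{thm:convex}
There are $c_{1}, C_{1} > 0$, depending only on $d$ and $\Lambda$, such that the following hold for all $n \geq 1$.
\begin{enumerate}
\item[(i)] If $N \geq C_{1} M_{n}$, there is a system of $N$ cells with equal weights that resolves $\PP_{n}$. If $N \geq C_{1} n^{d}$, there is one with positive weights.
\item[(ii)] For these systems and $K = K_{n}$, every stationary point is a formula of degree $n$. With a suitable $L$, Algorithm~\ref{alg:PWGD} converges to such a formula from every start. For $0 < \varepsilon \leq 1$, it reaches $\ew \leq \varepsilon$ within $C N^{C} \log(2/\varepsilon)$ sweeps, where $C$ may also depend on $\Omega$.
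\item[(iii)] Every equal-weight formula of degree $n$ with nodes in $\Omega$ has $N \geq c_{1} M_{n}$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) By~\eqref{eq:Mn}, we may assume $n \geq d+2$. Take a system from Lemma~\ref{lem:cells}, and let $p \in \PP_{n}$. For $x \in D_{i}$ we have $\rho(\zeta_{i}, x) \leq 2$. Hence $\varphi(x) \leq 2 \| \nabla p(x) \|_{\zeta_{i}}^{\ast}$ and, by~\eqref{eq:rho}, $\varphi^{\sharp}(\zeta_{i}) \leq C \varphi^{\sharp}(x)$. We integrate these inequalities against $\nu_{i}$ and use \eqref{eq:decomp}, \eqref{eq:width} and \eqref{eq:Lip}. This gives
\[
A(p) \geq c r \int \varphi \dd\mu, \qquad B(p) \leq C r^{2} \int \varphi^{\sharp} \dd\mu.
\]
By~\eqref{eq:maximal}, $B(p) \leq C r A(p)$. Neither $C$ nor $\theta$ depends on $r$, so we can fix $r$ with $Cr \leq \theta/4$. The conditions on $N$ come from Lemmas~\ref{lem:cells} and~\ref{lem:poly}(c).

(ii) The first claim is Theorem~\ref{thm:stationary}. For the rest, let the constants depend on $\Omega$. Since $\| \xi \|_{x} \leq C n^{2} |\xi|$, Lemma~\ref{lem:poly}(a) gives Markov's inequality $\| \nabla p \|_{\infty} \leq C n^{2} \| p \|_{\infty}$. Thus $|p| \geq \| p \|_{\infty}/2$ within distance $c n^{-2}$ of a maximum point, and
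\begin{align}
\| p \|_{\infty} \leq C n^{2d} \| p \|_{1} \qquad (p \in \PP_{n}).
\label{eq:Nikolskii}
\end{align}
Also, $A(p) \geq c n^{-2} \| \nabla p \|_{1} \geq c n^{-2} \| p - I(p) \|_{1}$ by the Poincar\'e inequality. As $n \leq CN$ and $S \leq CN$, Theorem~\ref{thm:PWGD}(ii) applies with $R = C N^{C}$.

(iii) If $n \geq 2\beta(d+2)$, we apply Lemma~\ref{lem:lower} with $\lfloor n/(2\beta) \rfloor$ in place of $n$ and use~\eqref{eq:Mn}. For smaller $n$, we have $M_{n} \leq C \leq CN$.
\end{proof}

\subsection{The Gaussian kernel}

Let $K(x,y) = \exp(-a^{2} |x-y|^{2})$ with $a > 0$, and put $n_{N} := \max \{ n : M_{n} \leq N \}$. By Remark~\ref{rem:examples}, $n_{N} \asymp N^{1/(2d)}$ for a polytope and $n_{N} \asymp N^{1/(d+1)}$ for a ball.

\begin{thm}
\label{thm:Gauss}
There are $c, C > 0$, depending on $\Omega$, $\Lambda$ and $a$, such that the following hold for all large $N$.
\begin{enumerate}
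\item[(i)] There is a system with equal weights in which every stationary point satisfies
\[
\ew \leq \eta \leq \exp(-c \, n_{N} \log N).
\]
Every equal-weight formula with $N$ nodes in $\Omega$ has $\ew \geq \exp(-C n_{N} \log N)$. For the Lebesgue measure on $[0,1]^{d}$ and $N = m^{d}$, the congruent subcubes are such a system.
\item[(ii)] There is a system with positive weights in which every stationary point satisfies
\[
\ew \leq \eta \leq \exp(-c N^{1/d} \log N).
\]
Every formula with $N$ nodes in $\Omega$ and real weights has $\ew \geq \exp(-C N^{1/d} \log N)$.
\item[(iii)] In both cases, Algorithm~\ref{alg:PWGD} applied to the energy of a suitable polynomial kernel reaches the stated upper bound for the Gaussian worst case error within $C N^{C}$ sweeps.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Upper bounds.} Let $\| f \|_{\HK} \leq 1$. By the reproducing property, each derivative of $f$ of order $j$ along unit vectors is bounded by $((2a^{2})^{j} (2j-1)!!)^{1/2} \leq (2a)^{j} \sqrt{j!}$. Hence the Taylor polynomial $p \in \PP_{n}$ of $f$ at a point of $\Omega$ satisfies
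\begin{align}
\| f - p \|_{\infty} + \| \nabla (f-p) \|_{\infty} \leq C^{n} n^{-n/2}.
\label{eq:Taylor}
\end{align}
By~\eqref{eq:eta}, a system that resolves $\PP_{n}$ has $\eta \leq C^{n} n^{-n/2}$. Theorem~\ref{thm:convex}(i) and~\eqref{eq:Mn} allow $n \asymp n_{N}$ in case (i), as does Lemma~\ref{lem:cube} for the subcubes. They allow $n \asymp N^{1/d}$ in case (ii). In each case $\log n \asymp \log N$, and the upper bounds follow.

For (iii), we apply Theorem~\ref{thm:convex}(ii) with this $n$ and $\varepsilon = n^{-n}$. The output satisfies $|Q(f) - I(f)| \leq 2 \| f-p \|_{\infty} + \varepsilon \| p \|_{2}$, and \eqref{eq:Taylor} gives the claim.

\emph{Lower bounds.} Let $q = \sum_{\alpha} q_{\alpha} x^{\alpha} \in \PP_{m}$ with $m \geq 2$. Since $\Omega$ contains a cube, $|q_{\alpha}| \leq C^{m} \| q \|_{\infty}$. Expanding the factor $\exp(2a^{2} x \cdot y)$ of the kernel, we get
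\begin{align}
\big\| \mathrm{e}^{-a^{2}|x|^{2}} q \big\|_{\HK}
\leq \Big( \sum_{\alpha} \frac{\alpha! \, q_{\alpha}^{2}}{(2a^{2})^{|\alpha|}} \Big)^{1/2}
\leq \mathrm{e}^{C m \log m} \| q \|_{\infty}.
\label{eq:Gnorm}
\end{align}
In case (i), \eqref{eq:Mn} gives $n \asymp n_{N}$ with $N \leq c_{0} M_{n}$. We take $p$ from Lemma~\ref{lem:lower} and put
\[
f(x) := \mathrm{e}^{-a^{2}|x|^{2}} p(x) \sum_{j=0}^{n} \frac{(a^{2}|x|^{2})^{j}}{j!}.
\]
Then $\| f - p \|_{\infty} \leq C^{n}/n!$, so $|Q(f) - I(f)| \geq c n^{-2d}$ for large $n$. In case (ii), we choose $n \asymp N^{1/d}$ with $\dim \PP_{n} > N$, and $p \in \PP_{n}$ with $\| p \|_{\infty} = 1$ that vanishes at all nodes. Then $f := \mathrm{e}^{-a^{2}|x|^{2}} p^{2}$ has $Q(f) = 0$, and $I(f) \geq c n^{-2d}$ by~\eqref{eq:Nikolskii}. In both cases, \eqref{eq:Gnorm} gives $\| f \|_{\HK} \leq \mathrm{e}^{C n \log n}$, and the lower bounds follow.
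\end{proof}

\subsection{Sobolev kernels}

\begin{thm}
\label{thm:Sobolev}
Let $\HK$ be continuously embedded in $H^{s}(\Omega)$, where $s > d/2+1$. For all large $N$, there is a system with equal weights in which every stationary point satisfies $\ew \leq \eta \leq C N^{-s/d}$. Here $C$ depends on $\Omega$, $\Lambda$, $s$ and $K$.
\end{thm}

This covers the Mat\'ern kernels of smoothness greater than one. For them $\HK = H^{s}(\Omega)$, and the order $N^{-s/d}$ is the classical optimal one.

\begin{proof}
For $0 < \delta \leq \diam \Omega$, the norms $\| \xi \|_{x} = |\xi|/\delta$ satisfy (N1) and (N2) with $\kappa$ depending only on $\Omega$. We take the system of Lemma~\ref{lem:cells}(a). Let $\| f \|_{\HK} \leq 1$, and extend $f$ to $H^{s}(\R^{d})$ with norm at most $C$.

Let $\sigma(x)$ be the top-order Sobolev--Slobodeckij seminorm of $f$ on the ball of radius $\delta$ about $x$. The Bramble--Hilbert lemma \cite{DS} and the Sobolev embedding give a polynomial $p_{x}$ of degree less than $s$ with $|\nabla(f - p_{x})| \leq C \delta^{s-1-d/2} \sigma(x)$ on this ball. Equivalence of norms for such polynomials, together with (N2), gives
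\[
\osc_{D(x,120r)} \nabla f \leq C r \delta^{-d} \int_{D(x,1)} |\nabla f| \dd y + C \delta^{s-1-d/2} \sigma(x).
\]
We have $D_{i} \subset D(x,120r)$ for $x \in D_{i}$, and $\int_{\Omega} \sigma^{2} \dd x \leq C \delta^{d}$ by Fubini's theorem. Integration in $x$ and~\eqref{eq:width} now give
\[
B(f) \leq C r^{2} \delta \| \nabla f \|_{1} + C \delta^{s}, \qquad A(f) \geq c r \delta \| \nabla f \|_{1},
\]
with constants independent of $r$ and $\delta$. For a small fixed $r$, it follows that $\eta \leq C \delta^{s}$. Lemma~\ref{lem:cells}(a) permits $\delta = C N^{-1/d}$.
\end{proof}

%--------------------
\section{Spherical designs}
\label{sec:sphere}

Let $\mu$ be the normalized surface measure on $S^{d}$, where $d \geq 2$. In this section, constants depend only on $d$. We start from points $\zeta_{1}, \ldots, \zeta_{N} \in S^{d}$ and a number $h \leq 1/4$ such that
\begin{align}
\mu = \frac{1}{N} \sum_{i=1}^{N} \mu_{i},
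\qquad \mu_{i} \text{ a probability measure on } \{ x \in S^{d} : |x - \zeta_{i}| \leq h \}.
\label{eq:transport}
\end{align}
For every $N$, there is an explicit partition of $S^{d}$ into $N$ regions of equal area and diameter at most $C N^{-1/d}$ \cite{Leopardi}. One point from each region gives~\eqref{eq:transport} with $h = C N^{-1/d}$.

We take $w_{i} = 1/N$ and confine the $i$-th node to a cap about $\zeta_{i}$:
\[
D_{i} := \{ y \in \zeta_{i}^{\perp} : |y| \leq 2h \}, \qquad \Phi_{i}(y) := y + \sqrt{1 - |y|^{2}} \, \zeta_{i}.
\]
For $K = K_{t}$, the energy is the pair energy
\[
E = \frac{1}{2N^{2}} \sum_{i,j=1}^{N} \big( K_{t}(x_{i}, x_{j}) - 1 \big),
\]
where $K_{t}(x,x')$ is an explicit polynomial in $x \cdot x'$. Up to a factor, this is the functional of \cite{SW}.

\begin{thm}
\label{thm:sphere}
There is $c_{d} \in (0, 1/4]$ such that the following hold if $t \geq 1$ and $ht \leq c_{d}$. Every stationary point of $E$ in the caps is a spherical $t$-design. With a suitable $L$, Algorithm~\ref{alg:PWGD} converges to a spherical $t$-design from every start. For $0 < \varepsilon \leq 1$, it reaches $\ew \leq \varepsilon$ within $C N^{C} \log(2/\varepsilon)$ sweeps. With the points from an equal-area partition, this applies to every $N \geq C_{d} t^{d}$.
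\end{thm}

\begin{proof}
Let $\nu_{i}$ be the image of $\mu_{i}$ under the orthogonal projection onto $\zeta_{i}^{\perp}$. Then \eqref{eq:decomp} holds and $|z_{i}| \leq h$, so the system is $\frac{1}{4}$-centered.

Let $\nabla_{S}$ denote the tangential gradient. For $q \in \PP_{m}$, the components of $\nabla_{S} q$ lie in $\PP_{m+1}$, and Bernstein's inequality $\| \nabla_{S} q \|_{1} \leq C m \| q \|_{1}$ holds \cite{DX}. Let $q^{\sharp}(x)$ be the maximum of $|q|$ on the cap $\{ x' : |x' - x| \leq 1/t \}$. The rescaled embedding $W^{d+1,1} \subset L^{\infty}$ gives
\[
q^{\sharp}(x) \leq C \sum_{j=0}^{d+1} t^{d-j} \int_{|x'-x| \leq 1/t} |\nabla_{S}^{j} q(x')| \dd\mu(x').
\]
By Bernstein's inequality and Fubini's theorem, we obtain
\begin{align}
\| q^{\sharp} \|_{1} \leq C \| q \|_{1}, \qquad \| q \|_{\infty} \leq C t^{d} \| q \|_{1}
\qquad (q \in \PP_{t+2}).
\label{eq:sph}
\end{align}

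Let $p \in \PP_{t}$ and $F = \nabla_{S} p$. We have $|g|_{i} = 4h|g|$. The differential of $\Phi_{i}$ maps onto the tangent space and does not shorten vectors, so $|\nabla p_{i}| \geq |F| \circ \Phi_{i}$. Hence
\[
A(p) \geq 4h \| F \|_{1}.
\]
The first two derivatives of $\Phi_{i}$ are bounded. Moreover, $\Phi_{i}(D_{i})$ lies within distance $4h \leq 1/t$ of every point of the support of $\mu_{i}$. Applying~\eqref{eq:sph} to the components of $F$ and $\nabla_{S} F$, we get
\[
B(p) \leq C h^{2} \big( \| F^{\sharp} \|_{1} + \| (\nabla_{S} F)^{\sharp} \|_{1} \big)
\leq C h^{2} t \| F \|_{1} \leq C h t \, A(p).
\]
Thus $\PP_{t}$ is resolved if $c_{d}$ is small, and Theorem~\ref{thm:stationary} gives the first claim.

The caps in~\eqref{eq:transport} cover the sphere, so $t \leq 1/h \leq C N^{1/d}$. Bernstein's inequality, \eqref{eq:sph} and the Poincar\'e inequality now show that Theorem~\ref{thm:PWGD}(ii) applies with $R = C N^{C}$.
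\end{proof}

\begin{rem}
A sweep consists of $O(N^{2})$ evaluations of a univariate polynomial of degree less than $t$ and $N$ projections onto balls. For fixed $d$, the number of arithmetic operations and square roots is therefore polynomial in $N$ and $\log(1/\varepsilon)$. Designs with $N \asymp t^{d}$ have the optimal error $O(N^{-s/d})$ in all spaces $H^{s}(S^{d})$ with $s > d/2$ at once \cite{BSSW}.
\end{rem}

%--------------------
\section{Concluding remarks}
\label{sec:concl}

Once each node is confined to a suitable cell, first-order stationarity is enough for quadrature of optimal order. This gives a regularization term and a guarantee for the PWGD, and it turns the existence of optimal-order designs into the convergence of a descent method.

The results have the following limits. We have not decided whether the Gaussian worst case error has bad local minima when the cells are removed. For descent on the Gaussian energy itself, we have proved only the sublinear rate in Theorem~\ref{thm:PWGD}(i); the polynomial number of sweeps needs the polynomial kernel. For a general convex body, we have not counted the cost of constructing the cells, projecting onto them, or computing $K_{n}$. The constants depend on the dimension and have not been optimized, and we have made no numerical experiments.

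%--------------------
\appendix

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
The centering is clear. Put $h = 1/m$, and suppose $h n^{2} \leq 1$. The $L^{1}$ Markov inequality on an interval \cite{HST} gives $\| \partial_{j} q \|_{1} \leq C n^{2} \| q \|_{1}$ for $q \in \PP_{n}$. On an interval of length $h$, we have $h \max |q| \leq \int |q| + h \int |q'|$. Using this in each variable, we get
\[
\sum_{i} h^{d} \max_{D_{i}} |q| \leq \sum_{\alpha \in \{0,1\}^{d}} h^{|\alpha|} \| \partial^{\alpha} q \|_{1} \leq C \| q \|_{1}.
\]
We apply this to the second derivatives of $p \in \PP_{n}$ and obtain $B(p) \leq C h^{2} n^{2} \| \nabla p \|_{1}$. Since $A(p) \geq h \| \nabla p \|_{1}$, the claim follows.
\end{proof}

In the proofs below, $o$ is the centroid of $\Omega$. By Minkowski's inequality for the centroid, $\ell(o) \geq 1/(d+1)$ for $\ell \in \mathcal{L}$. A point lies in $\Omega$ exactly when all $\ell \in \mathcal{L}$ are nonnegative there. We write $s_{\ell}(x) := \sqrt{\ell(x) + n^{-2}} \geq 1/n$. We also use
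\begin{align}
\int_{\Omega} \rho(x,y)^{-d-1} \dd y \leq C v(x),
\label{eq:int}
\end{align}
which follows from $|r U_{x}| = r^{d} v(x)$.

\begin{proof}[Proof of Lemma~\ref{lem:norms}]
Put $r = \| y - x \|_{x}$. Then $|s_{\ell}(y)^{2} - s_{\ell}(x)^{2}| \leq r s_{\ell}(x)/n$, so $|s_{\ell}(y) - s_{\ell}(x)| \leq r/n$. Hence the ratio of $s_{\ell}(x)$ and $s_{\ell}(y)$, in either order, is at most $1+r$. This is (N1).

Let $x' = x + n^{-2}(o - x)$. Then $\| x' - x \|_{x} \leq 1$ and $\ell(x') \geq s_{\ell}(x)^{2}/(d+1)$. For $\xi \in U_{x}$, we have $|\ell'(\xi)| \leq s_{\ell}(x)/n \leq s_{\ell}(x)^{2}$. Thus $x' + U_{x}/(d+1) \subset D(x,2)$. The homothety about $x$ with ratio $r/2$ gives (N2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
\emph{A partition.} Take a maximal family of disjoint sets $D(\omega_{j}, r)$, $j = 1, \ldots, J$. By (N2) and~\eqref{eq:rho}, the integral of $1/v$ over each of them is at least $c r^{d}$. Hence $J \leq C r^{-d} \int_{\Omega} v^{-1} \dd x$.

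Every $D(x,r)$ meets some $D(\omega_{j}, r)$, and then $\rho(\omega_{j}, x) \leq (1+r)^{3}$ by~\eqref{eq:rho}. So there is a measurable partition of $\Omega$ into sets $\Omega_{j}$ with
\[
D(\omega_{j}, r) \subset \Omega_{j} \subset \{ x : \rho(\omega_{j}, x) \leq (1+r)^{3} \}.
\]
Join $j$ and $j'$ if the closures of $\Omega_{j}$ and $\Omega_{j'}$ meet. In that case $\rho(\omega_{j}, \omega_{j'}) \leq (1+r)^{9}$. This graph is connected because $\Omega$ is connected. The vertices of a finite connected graph can be ordered so that consecutive ones are at distance at most three \cite{Karaganis}. With this order, and since $(1+r)^{30} \leq 1 + 60r$, we have
\[
\Omega_{j} \cup \Omega_{j+1} \subset D(\omega_{j}, 60r), \qquad \Omega_{J+1} := \emptyset.
\]

\emph{The measures.} Let $\pi_{j}$ be the normalized restriction of $\mu$ to $\Omega_{j}$. For (b), we use the cells $D(\omega_{j}, 60r)$, the measures $\pi_{j}$ and the weights $\mu(\Omega_{j})$. If $N > J$, we repeat a cell and divide its weight among the copies.

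For (a), the hypothesis and (N2) give $\mu(\Omega_{j}) \geq 1/N$ for all $j$. Place intervals of lengths $\mu(\Omega_{1}), \ldots, \mu(\Omega_{J})$ consecutively in $[0,1]$. The interval $((i-1)/N, i/N)$ meets only one of them, with index $j$, or two, with indices $j$ and $j+1$. Let $\nu_{i}$ be the corresponding mixture of $\pi_{j}$ and $\pi_{j+1}$, and let $\zeta_{i} = \omega_{j}$. Then $\mu = N^{-1} \sum_{i} \nu_{i}$.

\emph{Centering.} In both cases, (N2) and~\eqref{eq:rho} show that $\nu_{i}$ has a density bounded by $C_{2}/|D_{i}|$, where $C_{2} \geq 1$ does not depend on $r$. Let $\psi$ be an affine function with $\psi(D_{i}) = [0,1]$. The image of $D_{i}$ under the homothety with ratio $1 - \tau$ about a maximum point of $\psi$ lies in $\{ \psi \geq \tau \}$. Hence $|D_{i} \cap \{ \psi < \tau \}| \leq d \tau |D_{i}|$. For $\tau = 1/(2dC_{2})$, we get $\nu_{i}(\{ \psi < \tau \}) \leq 1/2$, and so $\psi(z_{i}) \geq \tau/2$. As $\psi$ is arbitrary, \eqref{eq:centered} holds with $\theta = \tau/2$.
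\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
(a) Let $\| \xi \|_{x} = 1$, $\| q \|_{\infty} = 1$ and $b = (d+1)/2$. Note that $b n^{-2} \leq 1/8$. Put
\[
\Psi(\sigma, \tau) := x + \sigma n \xi + (b \sigma^{2} + \tau)(o - x).
\]
If $b\sigma^{2} \leq 1/4$ and $b n^{-2} \leq \tau \leq 1/4$, then every $\ell \in \mathcal{L}$ satisfies
\[
\ell(\Psi(\sigma, \tau)) \geq \frac{\ell(x)}{2} - |\sigma| s_{\ell}(x) + \frac{\sigma^{2} + n^{-2}}{2}
= \frac{(s_{\ell}(x) - |\sigma|)^{2}}{2} \geq 0.
\]
So $|q \circ \Psi| \leq 1$ on this rectangle. By the extremal growth of the Chebyshev polynomials $T_{m}$, applied in $\tau$, we have
\[
|q(\Psi(\sigma, 0))| \leq T_{2\beta n}(1 + 16 b n^{-2}) \leq C \qquad (b\sigma^{2} \leq 1/4).
\]
The polynomial $q(\Psi(\cdot, 0))$ has degree at most $4\beta n$. Bernstein's inequality at $\sigma = 0$ gives $n |\xi \cdot \nabla q(x)| \leq Cn$.

(b) Let $W(\vartheta) = \big( \sin(n\vartheta/2)/(n \sin(\vartheta/2)) \big)^{2}$ be the Fej\'er kernel with $W(0) = 1$. For $\lambda_{0} = \sin^{2}(\vartheta_{0}/2)$ and $\lambda = \sin^{2}(\vartheta/2)$ with $\vartheta_{0}, \vartheta \in [0, \pi]$, put
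\[
p_{\lambda_{0}}(\lambda) := \frac{W(\vartheta - \vartheta_{0}) + W(\vartheta + \vartheta_{0})}{1 + W(2\vartheta_{0})}.
\]
This is a polynomial in $\lambda$ of degree less than $n$, and $p_{\lambda_{0}}(\lambda_{0}) = 1$. Both $\vartheta \pm \vartheta_{0}$ are at distance at least $2|\sqrt{\lambda} - \sqrt{\lambda_{0}}|$ from $2\pi \mathbf{Z}$. With $\gamma = n |\sqrt{\lambda} - \sqrt{\lambda_{0}}|$, we therefore have
\[
0 \leq p_{\lambda_{0}}(\lambda) \leq \frac{C}{(1+\gamma)^{2}}
\leq C \left( 1 + \frac{n |\lambda - \lambda_{0}|}{\sqrt{\lambda_{0} + n^{-2}}} \right)^{-1},
\]
where we used $n|\lambda - \lambda_{0}| \leq \gamma (2\sqrt{\lambda_{0}} + \gamma/n)$.

Choose $\ell_{1}, \ldots, \ell_{d} \in \mathcal{L}$ that maximize the modulus of the determinant of the functionals $n \ell_{j}'/s_{\ell_{j}}(x)$. Cramer's rule gives $\| \xi \|_{x} \leq \sum_{j} n |\ell_{j}'(\xi)|/s_{\ell_{j}}(x)$. Hence we can take
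\[
P_{x}(y) := \prod_{j=1}^{d} p_{\ell_{j}(x)}(\ell_{j}(y))^{2d+3}.
\]

(c) By (b) and~\eqref{eq:int}, we have $1 = P_{x}(x)^{2} \leq K_{\beta n}(x,x) \| P_{x} \|_{2}^{2} \leq C K_{\beta n}(x,x) \, v(x)$. It remains to use $\int K_{\beta n}(x,x) \dd\mu(x) = \dim \PP_{\beta n} \leq C n^{d}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:L1}]
Put $m = 2d+2$. Let $\xi_{0} \in U_{x}$, $q = \xi_{0} \cdot \nabla p$ and $z \in D(x,1)$. For $y \in \Omega$, we have $|q(y)| \leq \rho(x,y) \varphi(y)$ by (N1), and $\rho(x,y) \leq 2 \rho(z,y)$ by~\eqref{eq:rho}. Hence
\[
|q(z)| \leq \| q P_{z} \|_{\infty} \leq C \varphi^{\sharp}(x).
\]
We apply Lemma~\ref{lem:poly}(a) at $z$ to both terms of $\nabla q(z) = \nabla (q P_{z})(z) - q(z) \nabla P_{z}(z)$. This gives $|\xi \cdot \nabla q(z)| \leq C \| \xi \|_{x} \varphi^{\sharp}(x)$. Integration along the segment from $y$ to $y'$, and then the maximum over $\xi_{0}$, give~\eqref{eq:Lip}.

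Let $0 < r \leq 1$. By \eqref{eq:Lip} and (N1), $\varphi(y) \leq C r \varphi^{\sharp}(y) + 2\varphi(z)$ for $z \in D(y,r)$. We average over $z$ and use (N2) and~\eqref{eq:rho} to obtain
\[
\varphi(y) \leq C r \varphi^{\sharp}(y) + C r^{-d} \int_{D(y,r)} \frac{\varphi(z)}{v(z)} \dd z.
\]
By~\eqref{eq:rho}, we have $\rho(x,y)^{-m} \varphi^{\sharp}(y) \leq \varphi^{\sharp}(x)$, and $\rho(x,z) \leq 2\rho(x,y)$ for $z \in D(y,r)$. Multiplying by $\rho(x,y)^{-m}$ and maximizing over $y$, we get
\[
\varphi^{\sharp}(x) \leq C r \varphi^{\sharp}(x) + C r^{-d} \int_{\Omega} \rho(x,z)^{-m} \frac{\varphi(z)}{v(z)} \dd z.
\]
Since $\varphi^{\sharp}$ is finite, the first term on the right can be absorbed for a small fixed $r$. Finally, $\rho(x,z)^{-m} \leq \rho(z,x)^{-d-1}$ by~\eqref{eq:rho}. Integration in $x$ and~\eqref{eq:int} give~\eqref{eq:maximal}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
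By Lemma~\ref{lem:poly}(a) and (N1), we have $P_{x} \geq 1/2$ on $D(x,r)$ for some constant $r$. With (N2) and~\eqref{eq:int}, this gives
\[
c \, v(x) \leq I(P_{x}^{j}) \leq C v(x) \qquad (x \in \Omega, \ j = 1,2).
\]
Suppose that no $p$ as in the statement exists. Since $\| P_{x}^{j} \|_{\infty} \leq C$ and $v(x) \geq 1/M_{n}$, the same two-sided bound holds for $Q(P_{x}^{j})$ once $c_{0}$ is small, with constants independent of $c_{0}$.

Let $x_{\ast}$ minimize $v$. For each node $x_{i}$, we have
\[
\frac{1}{N} \leq Q(P_{x_{i}}) \leq C v(x_{i}) \leq \frac{C \rho(x_{\ast}, x_{i})^{d}}{M_{n}}.
\]
Hence $P_{x_{\ast}}(x_{i}) \leq C \rho(x_{\ast}, x_{i})^{-d} \leq C c_{0}$ for all $i$. It follows that
\[
c \, v(x_{\ast}) \leq Q(P_{x_{\ast}}^{2}) \leq C c_{0} \, Q(P_{x_{\ast}}) \leq C c_{0} \, v(x_{\ast}),
\]
which is impossible for small $c_{0}$.
\end{proof}

%--------------------
\end{document}
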